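# A SHORT CONVERGENCE PROOF FOR AUGMENTED LAGRANGIAN LINE SEARCHES IN SUCCESSIVE QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Cuthrell and Biegler (1983) globalized Successive Quadratic Programming (SQP) by a line search on a nondifferentiable augmented Lagrangian. Their convergence proof relies on perturbation theory for quadratic programs. We give an elementary proof, based on the observation that the descent condition itself bounds the primal step.

We assume continuously differentiable data, solvable subproblems, bounded and uniformly positive definite Hessian approximations, and a fixed penalty parameter that gives descent. The Armijo test uses the slope computed in their algorithm. At every feasible accumulation point satisfying the Mangasarian-Fromovitz condition, the primal part is then a Kuhn-Tucker point. Feasibility need not be assumed if the penalty parameter exceeds the supremum of the descent thresholds. We also give a short proof that full steps are accepted under second-order conditions. Finally, four examples show that more liberal readings of the original global theorem are false.

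## 1. INTRODUCTION

Consider the nonlinear program

$$\min_x f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{1.1}$$

where $f:R^n\to R$, $g:R^n\to R^m$ and $h:R^n\to R^k$.

Han (1977) obtained global convergence of SQP for such problems by decreasing an exact penalty function. Powell (1978) relaxed the penalty weights, and Chamberlain (1979) showed that the relaxed method can cycle. Schittkowski (1981) used a differentiable augmented Lagrangian instead.

Cuthrell and Biegler (1983), cited below as CB, introduced an augmented Lagrangian containing only the violated inequalities. Their main result is the global convergence theorem (CB, Theorem 3.2). Its proof follows Han. It uses the Dem'yanov-Malozemov formula for directional derivatives, a limiting quadratic program (QP), and the perturbation theorem of Daniel (1973), applied to both the QP and its dual.

Later analyses of related methods control the QP through further hypotheses or changes to the algorithm. Gill, Murray, Saunders and Wright (1992) treat a smooth augmented Lagrangian, assuming second derivatives, bounded iterates and independent active gradients in every QP; see also Torrisi et al. (2016). Burke and Han (1989) modify the QP to avoid infeasible subproblems and unbounded directions. The Kuhn-Tucker conclusion of Oztoprak and Byrd (2026) uses a bound on the QP multipliers.

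The proof below needs no stability theory for the QP, no limiting QP, no directional derivative, and no convergence of the Hessian approximations or QP multipliers. Its starting point, which we have not seen elsewhere, is that descent alone bounds the primal step (Lemma 3.1). Two other ingredients are classical: examining a rejected Armijo step (Armijo, 1966; Bertsekas, 1982; also CB), and normalizing unbounded multipliers (cf. Gauvin, 1977).

The statement in CB needs some care, since its most liberal reading is false. We fix four points, each with a counterexample to the alternative in Section 5.

1) The penalty parameter $\alpha$ is fixed, as it is in CB's proof.

2) At feasible accumulation points we need only that $\alpha$ exceed each descent threshold $\alpha^i_{dd}$. To exclude infeasible ones we need $\alpha>\sup_i\alpha^i_{dd}$. This is how we read the condition $\alpha>\max_i\alpha^i_{dd}$ of CB, Theorem 3.3.

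3) The conclusion is that $x^*$ is a Kuhn-Tucker point. Its multipliers are limits of the QP multipliers, and may differ from the limits of the running estimates.

4) The slope in the Armijo test is the explicit one in the algorithm of CB, Section 4. CB, Section 3, uses the exact directional derivative, for which the theorem fails under general backtracking.

The next section describes the method. The third section proves the global theorem, and then a version of CB's theorem on full steps. The fourth treats increasing penalty parameters and gives a positive result for the exact derivative. The examples come last.

## 2. THE AUGMENTED LAGRANGIAN LINE SEARCH

Write $y=(u,v)$, $z=(x,y)$ and $c(x)=(g(x)_+,h(x))$, where $g_+=\max(g,0)$ componentwise. Norms are Euclidean. We omit the iteration index $i$ and the argument $x^i$ where possible. The line search function is

$$L^*(z)=f(x)+y^Tc(x)+\frac\alpha2\|c(x)\|^2 .$$

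At iteration $i$ the subproblem is

$$Q(x,B):\qquad \min_d\ \nabla f^Td+\tfrac12d^TBd\quad\text{s.t.}\quad g+\nabla g^Td\le0,\quad h+\nabla h^Td=0 .$$

Its solution $d$ and any choice of multipliers $\bar y=(\bar u,\bar v)$ satisfy

$$\nabla f+Bd+\nabla g\,\bar u+\nabla h\,\bar v=0, \tag{2.1}$$

$$g+\nabla g^Td\le0,\quad h+\nabla h^Td=0,\quad \bar u\ge0,\quad \bar u^T(g+\nabla g^Td)=0. \tag{2.2}$$

Multiplying (2.1) by $d^T$ and using (2.2) gives

$$\nabla f^Td+d^TBd=\bar u^Tg+\bar v^Th\le\bar y^Tc. \tag{2.3}$$

The search direction is $p=(d,\bar y-y)$, and the slope is

$$\phi=\nabla f^Td+(\bar y-2y)^Tc-\alpha\|c\|^2 . \tag{2.4}$$

If $c\neq0$, CB's threshold $\alpha_{dd}$ is defined by $\phi=-(\alpha-\alpha_{dd})\|c\|^2$. If $c=0$, then $\phi\le-d^TBd$ by (2.3), and we put $\alpha_{dd}=-\infty$.

Fix $\delta\in(0,\frac12)$, $\gamma>1$ and $z^0$ with $u^0\ge0$. An iteration is as follows.

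1) Solve $Q(x^i,B^i)$. If $p^i=0$, stop.

2) Choose $\lambda_i\in(0,1]$ such that $t=\lambda_i$ satisfies the Armijo inequality
$$L^*(z^i+tp^i)\le L^*(z^i)+\delta t\phi_i , \tag{AI}$$
and either $\lambda_i=1$ or (AI) fails at some $t=\mu_i$ with $\lambda_i<\mu_i\le\min(1,\gamma\lambda_i)$.

3) Set $z^{i+1}=z^i+\lambda_ip^i$.

Step 2) covers backtracking by a fixed factor and by safeguarded interpolation. Note that $u^i\ge0$ for all $i$.

## 3. CONVERGENCE OF THE LINE SEARCH

We assume throughout this section:

* **(A1)** $f$, $g$ and $h$ are continuously differentiable, and each QP is solvable.
* **(A2)** The $B^i$ are symmetric, with eigenvalues in a fixed interval $[\beta,\bar\beta]$, $\beta>0$.
* **(A3)** $\alpha\ge0$ is fixed, and $\alpha>\alpha_{dd}^i$ for every $i$.

Then $\phi_i\le0$, so $L^*(z^i)$ is nonincreasing. If $\{z^i\}$ has a bounded subsequence, $L^*(z^i)$ is therefore bounded below, and summing (AI) gives

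$$\sum_i\lambda_i|\phi_i|<\infty. \tag{3.1}$$

**Lemma 3.1**

*On any set of iterations where $x^i$ is bounded, both $d^i$ and $\bar y^{iT}c^i$ are bounded.*

**Proof**

Equation (2.4) can be written as $\phi=\nabla f^Td+\bar y^Tc-2(L^*(z)-f)$. Since $\phi\le0$ and $L^*(z)\le L^*(z^0)$, this and (2.3) give

$$\nabla f^Td+\beta\|d\|^2\ \le\ \bar y^Tc\ \le\ 2(L^*(z^0)-f)-\nabla f^Td .$$

The left side grows quadratically in $d$ and the right side at most linearly. Hence $d$ is bounded, and so is the middle term. ∎

**Lemma 3.2**

*If $z^i$ and $z^{i+1}$ are bounded for $i$ in an infinite set $T$, then $\phi_i\to0$ along $T$.*

**Proof**

Otherwise pass to a subsequence on which $\phi_i\le-\eta<0$. By (3.1), $\lambda_i\to0$, so there are rejected steps $\mu=\mu_i\to0$. By Lemma 3.1, $d$ is bounded. Uniform continuity of the gradients on bounded sets and (2.2) then give

$$0\le g(x+\mu d)_+\le(1-\mu)g_++o(\mu),\qquad h(x+\mu d)=(1-\mu)h+o(\mu).$$

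The trial multiplier

$$y+\mu(\bar y-y)=y^i+(\mu_i/\lambda_i)(y^{i+1}-y^i)$$

is bounded, and its $u$-part is nonnegative. Therefore

$$
\begin{aligned}
L^*(z+\mu p)&\le f+\mu\nabla f^Td+(1-\mu)\big(y+\mu(\bar y-y)\big)^Tc+\frac\alpha2(1-\mu)^2\|c\|^2+o(\mu)\\
&=L^*(z)+\mu\phi+\mu^2\Big(\frac\alpha2\|c\|^2-(\bar y-y)^Tc\Big)+o(\mu).
\end{aligned}\tag{3.2}
$$

The coefficient of $\mu^2$ is bounded by Lemma 3.1. Since $\phi\le-\eta$ and $\delta<1$, the step $\mu$ eventually satisfies (AI), a contradiction. ∎

As in CB, the Mangasarian-Fromovitz constraint qualification (MFCQ) holds at $x^*$ if $\nabla h(x^*)$ has independent columns and some $w$ satisfies

$$\nabla h(x^*)^Tw=0,\qquad \nabla g_j(x^*)^Tw<0\ \text{ whenever } g_j(x^*)=0 .$$

This definition does not presuppose feasibility, and asks nothing of violated inequalities.

**Theorem 3.1**

*Assume (A1)–(A3). If the algorithm stops, it does so at a Kuhn-Tucker triple of (1.1). Otherwise, suppose $z^i\to z^*=(x^*,y^*)$ along an infinite set $S$.*

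*a) If $x^*$ is feasible and satisfies MFCQ, then $x^*$ is a Kuhn-Tucker point. Along $S$, $d^i\to0$, the $\bar y^i$ are bounded, and each of their accumulation points is a multiplier for $x^*$.*

*b) If $\alpha>\sup_i\alpha^i_{dd}$ and $\nabla h(x^*)$ has independent columns, then $x^*$ is feasible.*

*In particular, if $\alpha>\sup_i\alpha^i_{dd}$ and $x^*$ satisfies MFCQ, then $x^*$ is a Kuhn-Tucker point.*

**Proof**

When $p=0$, (2.1) and (2.2) are the Kuhn-Tucker conditions of (1.1) at $z$.

a) We work along $S$, where $d$ is bounded by Lemma 3.1. Suppose that on a subsequence $\|\bar y\|\to\infty$ and $\bar y/\|\bar y\|\to(\hat u,\hat v)\ne0$. Dividing (2.1) and the equality in (2.3) by $\|\bar y\|$ gives, in the limit,

$$\nabla g(x^*)\hat u+\nabla h(x^*)\hat v=0,\qquad \hat u^Tg(x^*)=0,\qquad\hat u\ge0 .$$

Thus $\hat u$ is supported on the active constraints. Multiplying the first equation by $w^T$ gives $\hat u=0$. Then $\hat v=0$ by independence, a contradiction.

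So $\bar y^i$, and with it $z^{i+1}$, is bounded. Lemma 3.2 gives $\phi\to0$. Since $c\to0$, (2.4) gives $\nabla f^Td\to0$, and then (2.3) gives $d\to0$. Now take limits in (2.1) and (2.2).

b) Suppose $c(x^*)\ne0$. Choose a closed ball $U$ about $x^*$, of radius $r>0$, on which $c\neq0$ and $\nabla h$ has independent columns. By the hypothesis on $\alpha$ and Lemma 3.1, there are $\eta,M>0$ such that

$$x^i\in U\quad\Longrightarrow\quad\phi_i\le-\eta\quad\text{and}\quad\|x^{i+1}-x^i\|\le M\lambda_i|\phi_i| .$$

By (3.1), some $l\in S$ has $\|x^l-x^*\|+M\sum_{i\ge l}\lambda_i|\phi_i|<r$. By induction, $x^i\in U$ for all $i\ge l$. Hence $\phi_i\le-\eta$ for all $i\geq l$, and $\lambda_i\to0$.

Now consider the indices $i\ge l$ with $i+1\in S$. For these,

$$y^{i+1}=(1-\lambda_i)y^i+\lambda_i\bar y^i$$

is bounded. Since $0\le\lambda_i\bar u^i\le u^{i+1}$, the vectors $\lambda_i\bar u^i$ are bounded. Multiplying (2.1) by $\lambda_i$ and using independence on $U$ shows that $\lambda_i\bar v^i$ is bounded. As $\lambda_i\to0$, $y^i$ is bounded too. Lemma 3.2 gives $\phi_i\to0$ along these indices, a contradiction. ∎

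**Remark 3.1**

Backtracking always terminates. If $\phi<0$, this follows from (3.2) at a fixed iterate. If $\phi=0$, then $c=0$ and $d=0$, and the unit step is accepted.

If, in case a), the whole sequence converges and $\sum\lambda_i=\infty$, then $z^*$ itself is a Kuhn-Tucker triple. Indeed, $y^i$ is a convex combination of $y^0,\bar y^0,\dots,\bar y^{i-1}$ in which the weight of each fixed term tends to zero, and the $\bar y^i$ approach the closed convex set of multipliers for $x^*$.

### Full Steps Near a Solution

CB obtain superlinear convergence by showing that $\lambda_i=1$ is eventually accepted (their Theorem 3.4) and then citing the local theory of SQP. Acceptance also has a short proof. Let $L(x,y)=f(x)+u^Tg(x)+v^Th(x)$.

**Theorem 3.2**

*Assume (A1)–(A3). Let $z^i\to z^*$ and $p^i\to0$, and let $f,g,h$ be twice continuously differentiable near $x^*$. Put $q=d^TBd$. Suppose that for some fixed $\epsilon>0$ and all large $i$:*

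*1) $d^T(\nabla_{xx}L(z^*)-B)d=o(\|d\|^2)$;*

*2) $\alpha\|c\|^2\ge-(1-2\epsilon)q+2(\bar y-y)^Tc$;*

*3) $\sum_{j\in\hat J}\bar u_j\,d^T\nabla^2g_j\,d\ge-(1-2\delta)\epsilon q$, where $\hat J=\{j: g_j(x+d)<0\}$.*

*Then (AI) holds with $t=1$ for all large $i$.*

**Proof**

The case $d=0$ is immediate. Otherwise put $s=\bar u^T(g-g_+)\le0$. By (2.3), (2.4) and 2),

$$\phi=-q+s+2(\bar y-y)^Tc-\alpha\|c\|^2\le-2\epsilon q .$$

By (2.1), $\nabla_xL(x,\bar y)=-Bd$. Taylor's theorem and 1) therefore give

$$L(x+d,\bar y)=f+\bar y^Tc+s-\tfrac12q+o(q)=L^*(z)+\tfrac12\phi+\tfrac12s+o(q).$$

By (2.2), $\|c(x+d)\|=O(q)$ and $\bar u_jg_j(x+d)=\frac12\bar u_jd^T\nabla^2g_jd+o(q)$. Hence, by 3),

$$L^*(z+p)-L(x+d,\bar y)=-\sum_{j\in\hat J}\bar u_jg_j(x+d)+O(q^2)\le(\tfrac12-\delta)\epsilon q+o(q).$$

Combining the three displays,

$$L^*(z+p)-L^*(z)-\delta\phi\le(\tfrac12-\delta)(\phi+\epsilon q)+o(q)\le-(\tfrac12-\delta)\epsilon q+o(q),$$

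which is eventually negative. ∎

**Remark 3.2**

Conditions 1)–3) correspond to assumptions 4) and 5) of CB. Their assumptions comparing $d^TBd$ with $p$ and fixing the active set are not used. One difference is that we evaluate $\hat J$ at $x+d$, where the term to be estimated arises. CB's statement leaves the point unspecified, and their proof uses $x$.

## 4. CHOOSING THE PENALTY PARAMETER AND THE SLOPE

The proof of Theorem 3.1 is complete. This section extends it to two variants.

### A. Increasing Penalty Parameters

Suppose $\alpha^i\ge0$ is nondecreasing and bounded, $\alpha^i>\alpha^i_{dd}$, and $\{x^i\}$ is bounded. Let $L_i$ be $L^*(z^i)$ computed with $\alpha^i$. Then

$$L_{i+1}\le L_i+\delta\lambda_i\phi_i+\tfrac12(\alpha^{i+1}-\alpha^i)\|c^{i+1}\|^2,$$

and the last terms are summable. Thus $\sup_iL_i<\infty$, and (3.1) holds whenever $\{z^i\}$ has an accumulation point. The proof of Theorem 3.1 applies with $\sup_iL_i$ in place of $L^*(z^0)$ and with $\inf_i(\alpha^i-\alpha^i_{dd})>0$ as the penalty hypothesis in b).

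CB's update $\alpha^i=\max(\alpha^{i-1},1.1\alpha^i_{dd})$, started from a positive value, supplies this gap because $\alpha^i-\alpha^i_{dd}\ge\alpha^i/11$. We do not prove that it stays bounded, and we do not treat the further resetting of $\alpha$ in their step d).

### B. The Exact Directional Derivative

By (2.2), the one-sided derivative of $L^*$ along $p$ is

$$D=\phi+\sum_{j:\,g_j>0}(u_j+\alpha g_j)(g_j+\nabla g_j^Td)\ \le\ \phi .$$

Thus $D=\phi$ whenever every violated inequality is active in the QP, and in particular for equality constrained problems. In general, using $D$ in (AI) can cause jamming (Example iv below). The next result covers step halving, and also the choice $\delta=0.1$, $\gamma=10$. Its hypothesis on $B^i$ is the one invoked in CB's proof.

**Theorem 4.1**

*Assume (A1)–(A3), and replace $\phi$ by $D$ in (AI). Suppose $\gamma\delta\le1$, and that $B^i$ tends to one matrix $B^*$ along every subsequence on which $z^i\to z^*$. Then Theorem 3.1 a) remains true.*

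**Proof**

Since $D\le\phi$, (3.1), Lemma 3.1 and the bound on $\bar y$ remain valid. Along any subsequence tending to $z^*$, limits in (2.1) and (2.2) show that $d^i\to d^*$, the unique solution of $Q(x^*,B^*)$. If $d^*=0$ we are done. Otherwise $\phi_i\to a:=\nabla f(x^*)^Td^*$, and $a<0$ by (2.3). Hence $\lambda_i\to0$ and $z^{i+1}\to z^*$ along every such subsequence.

Put

$$J=\{j:g_j(x^*)=0,\ \nabla g_j(x^*)^Td^*<0\},\qquad V_i=\{j\in J:g_j(x^i)>0\}.$$

Choose a subsequence tending to $z^*$ on which $|V_i|$ is constant and as small as possible. For large $i$ in it, each $g_j$ with $j\in J$ decreases along the segment from $x$ to $x+\mu d$. So $V_{i+1}\subseteq V_i$, and minimality forces equality for large $i$. For $j\in V_i$ this gives

$$g_j(x+\mu d)_+\le g_j(x+\lambda d)=g_j+\lambda\nabla g_j^Td+o(\mu).$$

Every other component of $c$ either stays zero on the segment, or comes from a constraint whose derivative along $d^*$ vanishes at $x^*$. It therefore changes by $o(\mu)$.

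Let $b=\sum_{j\in V_i}u_j\nabla g_j^Td\le0$. Since $c\to0$, we have $D=a+b+o(1)$. Using also $\lambda\ge\mu/\gamma\ge\delta\mu$,

$$L^*(z+\mu p)-L^*(z)\le\mu a+\lambda b+o(\mu)\le\delta\mu D+(1-\delta)\mu a+o(\mu).$$

So $\mu$ eventually passes the test, a contradiction. ∎

For this variant we make no claim about infeasible accumulation points, unless $D=\phi$ at every iteration.

## 5. EXAMPLES

The four examples correspond to the four points of Section 1. In each, $n=1$, $B^i=1$, $\delta=\frac14$, and the trial steps are $1,10^{-1},10^{-2},\dots$. The $B^i$ are thus bounded and convergent, which is all that CB's proof asks of the updates. Put $\tau_i=10^{-i-1}$ and $P=\prod_{i\ge0}(1-\tau_i)\ge\frac89$. We have $D=\phi$ in i)–iii), and we take $\alpha=1$ in ii)–iv).

**i) Cycling with a freely varying penalty parameter** (compare Chamberlain, 1979)

Let $f=-x$ and $g=5x^2-3x^3-1$. At $z=(0,u)$ we have $d=1$, $\bar u=0$ and $\phi=-1$. With $\alpha=1$, the full step to $(1,0)$ lowers $L^*$ by $\frac12$ and is accepted.

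At $(1,0)$ we have $d=-1$, $\bar u=2$ and $\alpha_{dd}=3$. With $\alpha=4$, we get $\phi=-1$, and the full step to $(0,2)$ lowers $L^*$ by $1$. The method cycles through $x=0$, which is strictly feasible and not stationary.

**ii) An infeasible limit when $\alpha^i_{dd}$ tends to $\alpha$**

Let $f=x^2$ and $h=x$, so that $d=\bar v=-x$. With $e=4+2v/x$,

$$\alpha-\alpha_{dd}=e,\qquad L^*(z+tp)-L^*(z)=x^2\big(-et+\tfrac12(1+e)t^2\big).$$

For $e>0$, (AI) holds exactly when $t\le3e/(2+2e)$. A step $t<1$ replaces $e$ by $e-2t/(1-t)$.

Put $e_i=2\sum_{j\ge i}\tau_j/(1-\tau_j)$, and start from $x^0=1$, $v^0=e_0/2-2$. Since $2\tau_i<e_i<2.5\tau_i$, the acceptance bound for $e=e_i$ lies strictly between $\tau_i$ and $10\tau_i$. By induction, $e=e_i$ and $\lambda_i=\tau_i$ at iteration $i$. Thus (A3) holds and $z^i$ converges. But $x^i\to P\ne0$, although $h'=1$.

**iii) Multiplier estimates with the wrong limit**

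Let $f=0.66|x|^{3/2}$, $g=x-1$ and $z^0=(\tau_0^2,1)$. At $x=\tau_i^2$ we have $d=-0.99\tau_i$ and $\bar u=0$, and all trial points are feasible. Steps $t\ge10\tau_i$ increase $f$. The step $\tau_i$ leads to $\tau_{i+1}^2$ and lowers $f$ by more than $0.65\tau_i^3$, so it is accepted.

Hence $z^i\to(0,P)$. The point $x^*=0$ is the minimizer, but $u^*g(x^*)\ne0$.

**iv) Jamming with the exact derivative**

Let $f=g=x$ and $z^0=(\frac19,9)$, and use $D$ in (AI). Suppose $x=\frac{10}9\tau_i$ and $u\ge8$. Then $d=-1$, $\bar u=0$, $\alpha_{dd}<0$ and $D=-(1+u)(1+x)$.

A step $t\ge10\tau_i=9x$ lowers $L^*$ by

$$t+ux+\tfrac12x^2\le\tfrac29(1+u)t<\tfrac14t|D|,$$

and is rejected. The step $t=\tau_i$ lowers $L^*$ by at least $(1+u)t$ and is accepted. By induction, $x^i=\frac{10}9\tau_i$ and $u^i\ge9P\ge8$ for all $i$. So $z^i\to(0,9P)$. The point $x^*=0$ is feasible and satisfies MFCQ, but is not a Kuhn-Tucker point.

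## Conclusions

With the conventions of Section 1, the global convergence theorem of Cuthrell and Biegler follows from the optimality conditions of the QP and one first-order expansion. Descent bounds the primal step, the Armijo rule drives the slope to zero, and MFCQ bounds the QP multipliers at a feasible limit. The examples show that none of the four conventions can simply be dropped.
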